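# The Price of a Frozen Gain: 3DVAR, Momentum, and the Kalman Filter for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** 3DVAR replaces the Kalman gain by a fixed operator. Jones & Simpson [10] showed that averaging its iterates gives a convergent method for linear statistical inverse problems. We ask how much accuracy must be lost, relative to the Kalman filter, by any method that applies this fixed gain once per observation.

We show that every weighted average of the iterates loses a constant factor in the worst case. In contrast, a recursion on three vectors has error covariance at most $1+1/(4\sqrt n)$ times the Kalman covariance after $n$ observations, for every $n$, every forward operator, and every Gaussian prior. We then determine the smallest possible loss. Among all methods, including nonlinear and randomized ones, the minimax relative excess in mean squared error is asymptotic to $\kappa_*/\sqrt n$. The constant $\kappa_*\approx0.175$ is determined by a first order differential equation.

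## 1. Introduction

We study the recovery of $u^\dagger$ from a stream of observations
$$y_n=Au^\dagger+\eta_n,\qquad \eta_n\overset{\text{i.i.d.}}{\sim}N(0,\gamma^2I),\tag{1.1}$$
where $A:X\to Y$ is a linear map between separable Hilbert spaces. Iglesias, Lin, Lu, & Stuart [9] analyzed two filters for this problem. The Kalman filter is optimal under its Gaussian prior, but it needs a new gain operator at every step. 3DVAR reuses one gain, which can be factored once or supplied as a black box, but it does not converge. Jones & Simpson [10] restored convergence by averaging the iterates.

Their result suggests a sharper question. Averaging is only one way to use a frozen gain. *If the gain may be applied once per observation, how close to the Kalman filter can one get?* We answer this to leading order, including the constant.

### 1.1. Filtering Algorithms

Fix a covariance $C_0=\frac{\gamma^2}{\alpha}\Sigma$ with $\alpha>0$. After a translation, all filters start from zero. The Kalman filter is
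$$m_n=m_{n-1}+K_n(y_n-Am_{n-1}),\qquad C_n=(I-K_nA)C_{n-1},\qquad K_n=C_{n-1}A^*(AC_{n-1}A^*+\gamma^2I)^{-1}.$$
3DVAR freezes the gain at $\mathcal K=K_1$:
$$u_n=u_{n-1}+\mathcal K(y_n-Au_{n-1}).$$

Let $S_n=y_1+\dots+y_n$ and
$$\Psi_n(w)=\mathcal K\big(S_n-(n-1)Aw\big).$$
The Kalman mean and the average $\bar u_n=\frac1n\sum_{k\le n}u_k$ then satisfy
$$m_n=\Psi_n(m_n),\qquad \bar u_n=\left(1-\tfrac1n\right)\bar u_{n-1}+\tfrac1n\Psi_n(\bar u_{n-1}).$$
The first identity follows from (2.1) below, and the second from summing the 3DVAR recursion. Thus averaged 3DVAR takes one relaxation step per observation on the equation that defines the Kalman mean.

We replace that step by a form of Polyak's heavy ball step [14]. With $s=\sqrt n$ and $x_0=z_0=0$, set
$$w_n=\frac{s\,x_{n-1}+z_{n-1}}{s+1},\qquad z_n=\frac{(s-1)z_{n-1}+2\Psi_n(w_n)}{s+1},\qquad x_n=\frac{(s-1)w_n+z_n}{s}.\tag{1.2}$$
The estimate is $x_n$. The recursion stores $x_n,z_n,S_n$, applies $A$ and $\mathcal K$ once per step, and has no parameter to tune.

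More generally, a **frozen gain filter** is any procedure of the following kind.

- It knows $A$, $\gamma$, and $\alpha$, but has access to $\Sigma$ only through $\mathcal K$.
- At each time $k$ it receives $y_k$, chooses one vector, and is given the image of that vector under $\mathcal K$.
- Its choices and its output $\hat u_n$ are measurable functions of what it has seen and of an independent random seed.

Memory and all other computation are unrestricted, and the final time $n$ may be known in advance.

### 1.2. Key Assumptions and Prior Results

**Assumption 1.** $A$ is bounded, $\Sigma$ is self-adjoint, positive definite, and trace class, and $u^\dagger\sim N(0,C_0)$ is independent of the noise.

Under this assumption $m_n$ is the posterior mean, and no estimator has mean squared error below $\operatorname{Tr}C_n$. No link between $A$ and $\Sigma$ is imposed. For a deterministic truth, we use the diagonal setting of [9, 10] and the norms $\|\cdot\|_t=\|\Sigma^{t/2}\cdot\|$.

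**Assumption 2.** $u^\dagger\in X$ is fixed. The operators $\Sigma$ and $A^*A$ are diagonal in a common orthonormal basis, with eigenvalues $\sigma_i\asymp i^{-1-2\epsilon}$ and $a_i^2\asymp i^{-2p}$, where $\epsilon,p>0$.

The results of [9, 10], and of [11] in continuous time, are convergence rates with unspecified constants. In regression, early stopped gradient methods are known to be within a constant factor of ridge regression [1, 15], and averaging combined with acceleration attains optimal rates [5]. Frostig et al. [6] give a streaming method whose risk ratio to the empirical minimizer tends to one, once the sample is large compared with a fixed condition number. Here the equation for $m_n$ has condition number up to $n$, so that regime is never reached.

The closest optimization result is that of Madden, Becker, & Dall'Anese [12]. For an adversarially moving minimizer, they show that the tracking error of first order methods scales like the square root of the condition number. Their bounds match up to a constant factor, and their lower bound assumes that the iterates stay in a span of gradients. Lower bounds for a single linear system go back to [13]; see [4] for recent sharp results. To treat arbitrary algorithms, we adapt the reduction to block Krylov methods of Chewi et al. [2]. To our knowledge, neither the covariance bound nor the minimax value below has appeared before.

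### 1.3. Main Results

First, no choice of averaging weights closes the gap to the Kalman filter.

**Theorem 1.1.** *For every sufficiently large $n$ there is a problem satisfying Assumption 1, with $X=Y=\mathbb R^3$, such that for all real weights $\omega_1,\dots,\omega_n$,*
$$\mathbb E\Big\|\sum_{k=1}^n\omega_ku_k-u^\dagger\Big\|^2\ge\Big(1+\frac1{40}\Big)\operatorname{Tr}C_n.$$

The recursion (1.2) does close it, uniformly over all problems.

**Theorem 1.2.** *Under Assumption 1, for every $n\ge1$,*
$$C_n\preceq\mathbb E\big[(x_n-u^\dagger)\otimes(x_n-u^\dagger)\big]\preceq\Big(1+\frac1{4\sqrt n}\Big)C_n.$$

The same factor therefore bounds the loss in every norm $\|\cdot\|_t$, $t\ge0$, and for every bounded linear functional. There is also a version for a fixed truth, with no smoothness requirement.

**Corollary 1.3.** *Under Assumption 2, for each $t\ge0$ there is a constant $C$, independent of $n$ and $u^\dagger$, such that*
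$$\mathbb E\|x_n-m_n\|_t^2\le Cn^{-1/2}\,\mathbb E\|m_n-u^\dagger\|_t^2.$$
*In particular, the ratio of the mean squared errors of $x_n$ and $m_n$ tends to one, uniformly in $u^\dagger$.*

Our main result identifies the least possible loss,
$$\mathcal E_n=\inf_{\text{frozen gain filters}}\ \sup_{\text{problems}}\ \left(\frac{\mathbb E\|\hat u_n-u^\dagger\|^2}{\operatorname{Tr}C_n}-1\right),$$
where the supremum is over all problems satisfying Assumption 1.

For $n\ge2$, let $h=\log\frac{\sqrt n+1}{\sqrt n-1}$. Starting from $p_0=\sqrt{n\kappa}$, define
$$\hat p_k=p_{k-1}\cosh h+\sqrt{p_{k-1}^2+k-1}\,\sinh h,\qquad p_k=\sqrt{\hat p_k^2-1}.\tag{1.3}$$
Let $\kappa_n$ be the least $\kappa\geq 0$ for which $\hat p_k\ge1$ for all $1\le k\le n$. Let $V_*$ be the infimum of the values $V(0)>0$ for which the solution of
$$V'(\tau)=2\sqrt{V(V+\tau)}-1\tag{1.4}$$
stays positive for all $\tau\ge0$.

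**Theorem 1.4.** *We have $\kappa_n\le\mathcal E_n\le\kappa_n+O(n^{-1}\log n)$, and*
$$\lim_{n\to\infty}\sqrt n\,\mathcal E_n=\kappa_*:=\frac{V_*}2,\qquad \frac{3\sqrt3}{32}\le\kappa_*\le\frac14.$$

Some remarks:

- Integrating (1.4) numerically backward in $\tau$, which is the stable direction, gives $\kappa_*\approx0.175$. No proof uses this value.
- The upper bound is attained by a linear filter and holds in the covariance sense of Theorem 1.2. The lower bound holds already for $A=I$. Data-dependent coefficients, as in conjugate gradients, therefore bring no leading order gain in the worst case.
- The optimal filter uses the final time $n$. The recursion (1.2) does not, and its excess is asymptotically within a factor $1.54$ of $\mathcal E_n$.

### 1.4. Outline

Section 2 reduces linear filters to a scalar problem. Section 3 analyzes that problem, proves Theorem 1.1, and solves the extremal problem behind $\kappa_n$. Section 4 proves the remaining results, and Section 5 discusses their scope.

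## 2. Preliminary Results

The **scalar problem** with parameter $g\in(0,1)$ is
$$u\sim N(0,\lambda),\qquad \lambda=\frac g{1-g},\qquad y_j=u+\eta_j,\qquad\eta_j\sim N(0,1).$$
Here $A=1$ and $\mathcal K=g$. The Kalman variance and mean are
$$c_n=c_n(g)=\frac{g}{1+(n-1)g}\le\frac1n,\qquad m_n=c_nS_n.\tag{2.1}$$
We will use, for $n\geq2$,
$$m_n-m_{n-1}=c_n(y_n-m_{n-1}),\qquad\frac{c_{n-1}}{c_n}=1+c_{n-1}\le\frac n{n-1}.\tag{2.2}$$
A linear estimate $\hat u=\sum_{j\le n}P_jy_j$ satisfies
$$\mathbb E(\hat u-m_n)^2=\sum_j(P_j-c_n)^2+\lambda\Big(\sum_j(P_j-c_n)\Big)^2.\tag{2.3}$$

Call $\hat u$ **admissible at time $n$** if each $P_j$ is a polynomial in $g$ with $P_j(0)=0$ and $\deg P_j\le n-j+1$. Writing $P_j(g)=g\,q_j(g)$, its **lift** is $\hat u_n=\sum_jq_j(\mathcal KA)\mathcal Ky_j$.

**Lemma 2.1.** *The lift of an admissible estimate is the output of a frozen gain filter. If $\mathbb E(\hat u-m_n)^2\le\varepsilon c_n$ for all $g\in(0,1)$, then under Assumption 1,*
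$$C_n\preceq\mathbb E\big[(\hat u_n-u^\dagger)\otimes(\hat u_n-u^\dagger)\big]\preceq(1+\varepsilon)C_n.$$

*Proof.* Write $q_j(g)=\sum_{l\le n-j}q_{j,l}g^l$. Horner's scheme
$$H_0=0,\qquad H_k=\mathcal K\Big(AH_{k-1}+\sum_{j\le k}q_{j,n-k}\,y_j\Big)$$
gives $H_n=\hat u_n$. This proves the first claim.

Let $\{\phi_i\}$ be an orthonormal eigenbasis of the compact operator $\gamma^{-2}C_0^{1/2}A^*AC_0^{1/2}$, with eigenvalues $\lambda_i$. Put $e_i=C_0^{1/2}\phi_i$, so that $u^\dagger=\sum_i\xi_ie_i$ with i.i.d. standard normal $\xi_i$. For $\lambda_i>0$ set
$$f_i=\lambda_i^{-1/2}e_i,\qquad \psi_i=\gamma^{-1}Af_i,\qquad g_i=\frac{\lambda_i}{1+\lambda_i}.$$
The $\psi_i$ are orthonormal, $\mathcal K(\gamma\psi_i)=g_if_i$, and $\mathcal K$ vanishes on their orthogonal complement. Also $Ae_i=0$ if $\lambda_i=0$.

In the coordinates $f_i$ and $\gamma\psi_i$, the model therefore splits into independent scalar problems with parameters $g_i$, together with unobserved directions. Hence
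$$C_n=\sum_{\lambda_i>0}c_n(g_i)\,f_i\otimes f_i+\sum_{\lambda_i=0}e_i\otimes e_i,\qquad \hat u_n-m_n=\sum_{\lambda_i>0}\delta_if_i,$$
where the $\delta_i$ are independent and centered, with $\mathbb E\delta_i^2\le\varepsilon c_n(g_i)$. Since $m_n-u^\dagger$ is independent of the data and has covariance $C_n$, the result follows. ∎

Both of our constructions use the matrix and quadratic form
$$R_g=\begin{pmatrix}1-2g&-2g\\2(1-g)&1-2g\end{pmatrix},\qquad Q_g(a,b)=(1-g)a^2+gb^2.$$
Direct expansion gives the following.

**Lemma 2.2.** *For every real $g$, $\det R_g=1$ and $Q_g\circ R_g=Q_g$.*

We also recall Favard's theorem, combined with Gauss quadrature [3, Chapter I].

**Lemma 2.3.** *Let $\varphi_0,\dots,\varphi_{N+1}$ be real polynomials with $\deg\varphi_k=k$ and positive leading coefficients. Suppose that*
$$\varphi_{k+1}=(\alpha_kg+\beta_k)\varphi_k-\gamma_k\varphi_{k-1},\qquad \alpha_k,\gamma_k>0,\qquad 1\le k\le N.$$
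*Then $\varphi_{N+1}$ has $N+1$ simple real zeros. These zeros carry positive weights for which $\varphi_0,\dots,\varphi_N$ are mutually orthogonal.*

## 3. Analysis of the Scalar Problem

### 3.1. Averaged 3DVAR

*Proof of Theorem 1.1.* Let $|\cdot|$ be the Euclidean norm on $\mathbb R^n$, $Z$ the shift $(Z\omega)_j=\omega_{j+1}$ with $\omega_{n+1}=0$, and $\mathbf 1=(1,\dots,1)$. In the scalar problem,
$$\sum_k\omega_ku_k=\sum_j(T_g\omega)_jy_j,\qquad T_g=g\big(I-(1-g)Z\big)^{-1}.$$
We have $\|T_g\|\le1-(1-g)^n$ and $(T_g\mathbf 1)_j=1-(1-g)^{n-j+1}$.

Take $A=I$, $\gamma=\alpha=1$, and choose $\Sigma$ so that $\mathcal K=\operatorname{diag}(\frac1n,\frac1n,1-\frac1n)$. Then $c'=c_n(\frac1n)\sim\frac1{2n}$, $c''=c_n(1-\frac1n)\sim\frac1n$, and $\operatorname{Tr}C_n\sim\frac2n$. Put
$$I_1=\sqrt n\,|T_{1/n}\omega-c'\mathbf 1|,\qquad I_2=\sqrt n\,|T_{1-1/n}\omega-c''\mathbf 1|.$$
By (2.3), the relative excess is at least $(1-o(1))(I_1^2+\frac12I_2^2)$. Here and below, the $o(1)$ terms do not depend on $\omega$.

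Since $\|T_{1-1/n}^{-1}-I\|\to0$, we have $\sqrt n\,|\omega-\frac1n\mathbf 1|\le(1+o(1))I_2+o(1)$. Moreover,
$$n\,\big|\tfrac1nT_{1/n}\mathbf 1-c'\mathbf 1\big|^2\to D^2:=\int_0^1\big(\tfrac12-e^{-\tau}\big)^2d\tau>0.05.$$
The triangle inequality gives
$$D-o(1)\le I_1+\big(1-e^{-1}+o(1)\big)I_2.$$
By Cauchy–Schwarz and $1+2(1-e^{-1})^2<1.8$, it follows that $I_1^2+\frac12I_2^2\ge\frac1{36}-o(1)$. ∎

### 3.2. Momentum

**Proposition 3.1.** *In the scalar problem, the estimate $x_n$ of (1.2) is admissible at time $n$, and*
$$\mathbb E(x_n-m_n)^2\le\frac{c_n}{4\sqrt n}.\tag{3.1}$$
*If $u$ is held fixed instead, then*
$$\operatorname{Var}(x_n-m_n)\le\frac{c_n}{4\sqrt n},\qquad|\mathbb E(x_n-m_n)|\le\frac{|\mathbb Em_n-u|}{2\sqrt n}.\tag{3.2}$$

*Proof.* Admissibility of $x_n$ and $z_n$ follows by induction.

Since $\Psi_n(m_n)=m_n$, the $n$th step of (1.2) fixes $(z,x)=(m_n,m_n)$. Write $a=(z-m_n)/s$, $b=x-m_n$, and $\rho_n=\frac{s-1}{s+1}$. Then $w_n-m_n=\frac s{s+1}(a+b)$. Using $n-1=(s-1)(s+1)$, the step becomes
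$$a\mapsto\rho_n\big(a-2g(a+b)\big),\qquad b\mapsto\rho_n\big(2a+b-2g(a+b)\big).$$
This is the map $\rho_nR_g$.

Define Euclidean norms on $\mathbb R^2$ by
$$|(\zeta,\xi)|_n^2=\frac{1-g}{ng}\zeta^2+\xi^2.$$
They decrease with $n$, and $|(1,1)|_n^2=1/(nc_n)$. Let $E_n=(z_n-m_n,\,x_n-m_n)$ and $\Delta_n=m_n-m_{n-1}$. Lemma 2.2 gives
$$|E_n|_n=\rho_n\,|E_{n-1}-\Delta_n(1,1)|_n.\tag{3.3}$$
Note that $E_1=0$, because $\rho_1=0$.

For $n\ge2$, the increment $\Delta_n$ is centered and independent of $y_1,\dots,y_{n-1}$. By (2.2), its variance is $c_nc_{n-1}$. Hence $\ell_n=\mathbb E|E_n|_n^2/c_n$ satisfies
$$\ell_n\le\rho_n^2\,\frac n{n-1}\Big(\ell_{n-1}+\frac1n\Big)=\frac{s^2(s-1)}{(s+1)^3}\Big(\ell_{n-1}+\frac1{s^2}\Big).$$
Suppose $\ell_{n-1}\le1/(4\sqrt{s^2-1})$. Using $\sqrt{(s-1)/(s+1)}\le s/(s+1)$, we get
$$4s(s+1)^3\ell_n\le\frac{s^4}{s+1}+4s(s-1)\le s^3+3s^2-3s\le(s+1)^3.$$
Thus $\ell_n\le1/(4\sqrt n)$ for all $n$, which proves (3.1).

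Now fix $u$. The variance of $x_n-m_n$ is the first term of (2.3), so it is bounded by (3.1). For the mean, put $\beta_n=u-\mathbb Em_n=u/(1+n\lambda)$; we may assume $u\ne0$. Then $\mathbb E\Delta_n=c_n\beta_{n-1}$ and $\beta_{n-1}/\beta_n=c_{n-1}/c_n$. By linearity, (3.3) also holds for the means. Since $c_n|(1,1)|_n\le1/n$, the ratio $\nu_n=|\mathbb EE_n|_n/|\beta_n|$ satisfies
$$\nu_n\le\rho_n\frac n{n-1}\Big(\nu_{n-1}+\frac1n\Big)=\frac{s^2\nu_{n-1}+1}{(s+1)^2}.$$
The bound $\nu_n\le1/(2s)$ follows by induction, because $s^3\le(s^2+1)\sqrt{s^2-1}$ for $s^2\ge2$. ∎

### 3.3. An Extremal Problem

Fix $n\ge2$, and let $g_*=-1/(n-1)$ be the pole of $c_n$. Define
$$\mathcal R_k=\{r\text{ a real polynomial}:\ \deg r\le k,\ r(g_*)=1\}.$$
A polynomial $P$ has $\deg P\le k$ and $P(0)=0$ exactly when $P=c_n(1-r)$ for some $r\in\mathcal R_k$. The first term of (2.3), divided by $c_n$, thus has the form $c_n\sum_{k=1}^nr_k^2$, where $r_k\in\mathcal R_k$ belongs to the observation $y_{n+1-k}$.

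We now minimize the maximum of this expression exactly. The construction is a normalized lattice recursion in the sense of [7]. The optimality argument uses the classical orthogonality of conjugate gradient residuals [8].

**Proposition 3.2.** *There are polynomials $r_k\in\mathcal R_k$, $1\le k\le n$, such that*
$$c_n(g)\sum_{k=1}^nr_k(g)^2\le\kappa_n\qquad\text{for all }g\in[0,1].\tag{3.4}$$
*There are also $N\le n$, distinct points $g_0,\dots,g_N\in(0,1]$, and positive weights $\mu_i$ summing to one, such that*
$$\sum_{k=1}^N\ \min_{r\in\mathcal R_k}\ \sum_{i=0}^N\mu_i\,c_n(g_i)\,r(g_i)^2=\kappa_n.\tag{3.5}$$

*Proof.* The terms of (1.3) are continuous and increasing in $\kappa$. The requirement $\hat p_k\ge1$ fails for $\kappa=0$. It holds for $\kappa=1$, since $\hat p_k\ge p_{k-1}$. So $\kappa_n$ exists and is positive. Run (1.3) with $\kappa=\kappa_n$. By minimality, $p_k=0$ for some $k\le n$. Let $N$ be the first such index.

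*Construction.* Put $\theta_k=p_k/\hat p_k$, so that $1-\theta_k^2=\hat p_k^{-2}$. Starting from $a_0=\sqrt{\kappa_n}$ and $b_0=\sqrt{n\kappa_n}$, define polynomials of degree at most $k$ by
$$\begin{pmatrix}a_k\\\hat b_k\end{pmatrix}=R_g\begin{pmatrix}a_{k-1}\\b_{k-1}\end{pmatrix},\qquad b_k=\theta_k\hat b_k,\qquad r_k=\frac{\hat b_k}{\hat p_k}.$$

We have $\cosh h=\frac{n+1}{n-1}$ and $\sinh h=\frac{2\sqrt n}{n-1}$. Consequently $R_{g_*}$ acts on $(\sqrt n\,a,b)$ as the hyperbolic rotation through $h$, which preserves $na^2-b^2$. By induction,
$$\sqrt n\,a_k(g_*)=\sqrt{p_k^2+k},\qquad\hat b_k(g_*)=\hat p_k,\qquad b_k(g_*)=p_k.$$
Hence $r_k\in\mathcal R_k$.

Lemma 2.2 gives $Q_g(a_{k-1},b_{k-1})=Q_g(a_k,b_k)+g\,r_k^2$. Summing, for every $M\le n$,
$$g\sum_{k=1}^Mr_k^2+Q_g(a_M,b_M)=Q_g(a_0,b_0)=\kappa_n\big(1+(n-1)g\big).\tag{3.6}$$
Since $Q_g\ge0$ for $g\in[0,1]$, this proves (3.4).

*Optimality.* Set $\hat b_0=b_0$ and $\theta_0=1$. Define $\hat b_{N+1}$ by the same rule as above, even if $N=n$. The second rows of $R_g$ and $R_g^{-1}$ give
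$$\hat b_{k+1}=2(1-g)a_k+(1-2g)\theta_k\hat b_k,\qquad\theta_{k-1}\hat b_{k-1}=-2(1-g)a_k+(1-2g)\hat b_k.$$
Adding these,
$$\hat b_{k+1}=(1+\theta_k)(1-2g)\hat b_k-\theta_{k-1}\hat b_{k-1},\qquad1\le k\le N.$$
Here $\theta_{k-1}>0$, and $\hat b_1$ has degree one with negative leading coefficient. So Lemma 2.3 applies to $(-1)^k\hat b_k$. It provides positive weights $\nu_i$ on the zeros $g_0,\dots,g_N$ of $\hat b_{N+1}=2(1-g)a_N$. For these weights, each $r_k$ with $k\le N$ is orthogonal to all polynomials of lower degree.

The zeros lie in $(0,1]$. Indeed, for $g\le0$ the matrix $R_g$ has nonnegative entries and a positive diagonal, so $a_N>0$. For $g>1$ the matrix $-R_g$ has positive entries, so $(-1)^Na_N>0$.

Let $\mu_i$ be proportional to $\nu_i/g_i$, with sum one. Any $r\in\mathcal R_k$ can be written $r=r_k+(1+(n-1)g)q$ with $\deg q<k$. The cross term in $\sum_i\mu_ic_n(g_i)r(g_i)^2$ is a multiple of $\sum_i\nu_ir_k(g_i)q(g_i)$, which vanishes. Thus $r_k$ attains the $k$th minimum in (3.5).

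Finally, $b_N=0$ and $(1-g_i)a_N(g_i)=0$. So (3.6) with $M=N$ gives $c_n(g_i)\sum_{k\le N}r_k(g_i)^2=\kappa_n$ for every $i$. This proves (3.5). ∎

**Proposition 3.3.** *We have $\sqrt n\,\kappa_n\to V_*/2$ and $V_*\ge3\sqrt3/16$.*

*Proof.* Write $F(\tau,V)$ for the right side of (1.4). It is $C^1$ for $V>0$, $\tau\geq0$, and $\partial_VF\ge2$. Solutions are ordered and cannot blow up in finite time. Those with $V(0)\ge1$ increase, so $V_*\le1$.

If $V$ is a solution that stays positive, then $v=V+\tau$ satisfies
$$v'=2\sqrt{v(v-\tau)}\le\tfrac4{\sqrt3}v-\sqrt3\,\tau.$$
Multiplying by $e^{-4\tau/\sqrt3}$ and integrating gives $V(0)\ge3\sqrt3/16$.

Put $V_k=hp_k^2$ and $\tau_k=kh$. Then (1.3) reads
$$V_k=\Big(\sqrt{V_{k-1}}\cosh h+\sqrt{V_{k-1}+\tau_{k-1}}\sinh h\Big)^2-h=V_{k-1}+hF(\tau_{k-1},V_{k-1})+O(h^2),$$
uniformly for bounded $\tau_{k-1}$ and $V_{k-1}\ge0$. Fix $V_0=V(0)$, that is, $\kappa=V_0/(nh)$. This is a consistent one-step scheme. As $h\to0$, it converges uniformly on compact intervals where $V>0$.

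Suppose $V_0>V_*$. The difference between $V$ and a smaller positive solution grows at least like $e^{2\tau}$, so $V(T)>2$ for some $T$. For small $h$, the scheme stays positive up to time $T$ and then exceeds $1$. From there on, $V_k\ge e^{2h}V_{k-1}-h\ge V_{k-1}$. Thus $nh\kappa_n\le V_0$ for large $n$.

Suppose $0<V_0<V_*$. Then $V$ tends to zero at a finite time $T$. Choose $\delta\le\frac18$ such that $F\le-\frac12$ on $[0,T+2]\times[0,2\delta]$. For small $h$, the scheme falls below $2\delta$ before time $T$. It then decreases by at least $h/4$ per step, so it becomes negative before time $T+2$. This takes $O(\sqrt n)$ steps, which is fewer than $n$. Thus $nh\kappa_n>V_0$ for large $n$.

Hence $nh\kappa_n\to V_*$. Since $nh\sim2\sqrt n$, the result follows. ∎

## 4. Analysis of the General Problem

### 4.1. General Case

*Proof of Theorem 1.2.* The operator recursion (1.2) produces the lift of its scalar version. Apply Lemma 2.1 and (3.1). ∎

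### 4.2. Simultaneous Diagonalization

*Proof of Corollary 1.3.* The vectors $f_i$ of Lemma 2.1 may now be taken to be multiples of the common eigenvectors, with $\lambda_i=\sigma_ia_i^2/\alpha$. Summing (3.2) over the modes gives
$$\mathbb E\|x_n-m_n\|_t^2\le\frac{\operatorname{Tr}(\Sigma^tC_n)}{4\sqrt n}+\frac{\|\mathbb Em_n-u^\dagger\|_t^2}{4n}.$$
It remains to bound the trace by a multiple of the variance of $m_n$. These two quantities are
$$\frac{\gamma^2}\alpha\sum_i\frac{\sigma_i^{1+t}}{1+n\lambda_i}\qquad\text{and}\qquad\frac{\gamma^2}\alpha\sum_i\frac{\sigma_i^{1+t}\,n\lambda_i}{(1+n\lambda_i)^2}.$$
Let $i_*=n^{1/(1+2\epsilon+2p)}$. For $i\le2i_*$ we have $n\lambda_i\gtrsim1$, so the terms are comparable. The remaining terms of the first sum total $O(i_*^{\,1-(1+t)(1+2\epsilon)})$. This is the order of the part of the second sum with $i_*\le i\le2i_*$.

The statement about the ratio follows from the triangle inequality in $L^2$. ∎

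### 4.3. Minimax Analysis

The polynomials of Proposition 3.2 control only the first term of (2.3). To make the second term negligible, we apply them to residuals from a pilot estimate.

**Proposition 4.1.** *Let $L=\lceil\sqrt n\log n\rceil$, and suppose $L\le n/2$. Then*
$$\mathcal E_n\le\kappa_n(1+5L/n)+2n^{-4}.$$

*Proof.* Work in the scalar problem. Let $n_0=n-L$, and let $x=x_{n_0}$ be given by (1.2). Since $c_n^{-1}=c_{n_0}^{-1}+L$,
$$m_n=x+c_n\Big[\sum_{k=1}^L(y_{n+1-k}-x)+\frac{m_{n_0}-x}{c_{n_0}}\Big].$$
Let $\mathsf T_L$ be the Chebyshev polynomial of the first kind, and set $\chi(g)=\mathsf T_L(1-2g)/\cosh(Lh)$. Since $1-2g_*=\cosh h$, we have $\chi\in\mathcal R_L$. Since $h\ge2/\sqrt n$, we have $|\chi|\le2n^{-2}$ on $[0,1]$. With the $r_k$ of Proposition 3.2, define
$$\hat u=x+c_n\Big[\sum_{k=1}^L(1-r_k)(y_{n+1-k}-x)+(1-\chi)\frac{m_{n_0}-x}{c_{n_0}}\Big].$$

This estimate is admissible at time $n$. Indeed, $x$ is admissible at time $n_0$, and $c_n(1-r_k)$ is a polynomial of degree at most $k$ vanishing at zero. The last term equals
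$$\frac{1-\chi}{1+(n-1)g}\Big[gS_{n_0}-\big(1+(n_0-1)g\big)x\Big],$$
and its first factor is a polynomial of degree $L-1$.

The error is
$$m_n-\hat u=c_n\Big[\sum_{k=1}^Lr_k\eta_{n+1-k}+\Big(\sum_{k=1}^Lr_k\Big)(u-x)+\chi\,\frac{m_{n_0}-x}{c_{n_0}}\Big].$$
The first sum is independent of the other two terms. By (3.1), $\mathbb E(m_{n_0}-x)^2\le\frac14c_{n_0}$, and so $\mathbb E(u-x)^2\le\frac54c_{n_0}$. Using Cauchy–Schwarz, (3.4), and $c_n\le c_{n_0}\le2/n$,
$$\frac{\mathbb E(m_n-\hat u)^2}{c_n}\le\Big(1+\tfrac52Lc_{n_0}\Big)c_n\sum_{k=1}^Lr_k^2+\frac{\chi^2}2\le\kappa_n\Big(1+\frac{5L}n\Big)+2n^{-4}.$$
Lemma 2.1 completes the proof. ∎

For the lower bound, we show that in high dimension an arbitrary filter does no better than a polynomial one. The use of rotational symmetry follows [2]. We give the argument in full, since here the data arrive sequentially and are correlated with the matrix.

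**Proposition 4.2.** *Let $g_i\in(0,1)$ be finitely many distinct numbers, and let $\pi_i$ be positive rationals summing to one. Set $\mu_i=\pi_ic_n(g_i)/\sum_l\pi_lc_n(g_l)$. Then*
$$\mathcal E_n\ge\sum_{k=1}^n\ \min_{\deg P\le k}\ \sum_i\mu_i\frac{(P(g_i)-c_n(g_i))^2}{c_n(g_i)}.\tag{4.1}$$

*Proof.* Fix a frozen gain filter. Let $d\to\infty$ through values for which every $\pi_id$ is an integer. Take $X=Y=\mathbb R^d$, $A=I$, and $\gamma=\alpha=1$. Let $\Pi_i$ be the projections of a uniformly random orthogonal decomposition of $\mathbb R^d$, with ranks $\pi_id$. Set $\Sigma=\sum_i\lambda_i\Pi_i$, where $\lambda_i=g_i/(1-g_i)$. Then
$$\mathcal K=\sum_ig_i\Pi_i,\qquad m_n=\sum_{i,j}c_n(g_i)\Pi_iy_j,\qquad\operatorname{Tr}C_n=d\sum_i\pi_ic_n(g_i).$$
The excess risk is $\mathbb E\|\hat u_n-m_n\|^2$. It suffices to bound its average over $\Sigma$ from below.

*Step 1: Revealing more.* We give the filter additional information, beginning with its seed. Let $W_0=\{0\}$. At time $k$, proceed as follows.

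1. Reveal $y_k$, and put $U_k=W_{k-1}+\operatorname{span}\{y_k\}$.
2. Choose measurably a unit vector $v_k\perp U_k$ such that the filter's query lies in $U_k+\operatorname{span}\{v_k\}$.
3. Reveal $\mathcal K^ly_j$ and $\mathcal K^lv_j$ for $j\le k$ and $0\le l\le k-j+1$. Let $W_k$ be their span.

The revealed vectors determine the answer to the query. Also $\dim W_n\le n(n+3)$.

*Step 2: Symmetry.* An orthogonal matrix $O$ acts on $\Omega=(\mathcal K,y_1,\dots,y_n)$ by $O\Omega=(O\mathcal KO^T,Oy_1,\dots,Oy_n)$. This action preserves the law of $\Omega$.

We claim that at every stage, the conditional law of $\Omega$ is invariant under all $O$ that fix the vectors revealed or chosen so far. To see this, suppose a law is invariant under a compact group, and condition on an equivariant statistic. The conditional law is then invariant under the stabilizer of the observed value, as one sees by averaging any version of it over the group. Given the past, $v_k$ is deterministic, and each newly revealed vector is equivariant under the current group. The claim follows by induction.

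Since $m_n$ is equivariant, its conditional mean given all the revealed information lies in $W_n$. Therefore
$$\mathbb E\|\hat u_n-m_n\|^2\ge\mathbb E\operatorname{dist}(m_n,W_n)^2.\tag{4.2}$$

*Step 3: The Gram matrix.* Condition on the information available when $v_k$ is chosen, and apply an independent uniformly random $O$ that fixes $U_k$. By Step 2, the quantities
$$\langle v_k,\Pi_iy_j\rangle\ \ (j\le n),\qquad\langle v_k,\Pi_iv_l\rangle\ \ (l<k),\qquad\langle v_k,\Pi_iv_k\rangle$$
have the same law as if $v_k$ were uniform on the unit sphere of $U_k^\perp$ and independent of $\Omega$.

For such a vector $v$, we have $\mathbb E\langle v,f\rangle^2\le\|f\|^2/\dim U_k^\perp$ for every fixed $f$. Moreover, $\langle v,\Pi_iv\rangle$ has mean $\pi_i+O(1/d)$ and variance $O(1/d)$. Together with the law of large numbers for the data, this gives, in probability,
$$\langle v_k,\Pi_iv_l\rangle\to\pi_i\delta_{kl},\qquad d^{-1/2}\langle v_k,\Pi_iy_j\rangle\to0,\qquad d^{-1}\langle y_j,\Pi_iy_l\rangle\to\pi_i(\delta_{jl}+\lambda_i).$$
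So the Gram matrix of the families $\{d^{-1/2}\Pi_iy_j\}$ and $\{\Pi_iv_k\}$ converges to a positive definite matrix. In the limit, the two families are orthogonal to each other.

*Step 4: The distance.* In terms of these families, $d^{-1/2}m_n$ has a fixed coefficient vector, and $W_n$ has a fixed coefficient subspace. Their distance is a continuous function of a positive definite Gram matrix. Hence $d^{-1}\operatorname{dist}(m_n,W_n)^2$ converges in probability to
$$\min_{\deg P_j\le n-j+1}\ \sum_i\pi_i\Big[\sum_j\big(P_j(g_i)-c_n(g_i)\big)^2+\lambda_i\Big(\sum_j\big(P_j(g_i)-c_n(g_i)\big)\Big)^2\Big].$$
Drop the second term, apply Fatou's lemma in (4.2), and divide by $d^{-1}\operatorname{Tr}C_n$. This gives (4.1). ∎

The polynomials in (4.1) need not vanish at zero, because a filter that knows $A=I$ can use the data directly. We remove this freedom by adding many modes of very small prior variance.

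*Proof of Theorem 1.4.* Take $N$, $g_i$, and $\mu_i$ from Proposition 3.2. For small $\delta>0$, apply Proposition 4.2 with:

- $N+1$ points in $(0,1)$, with weights, converging to $(g_i,\mu_i)$ as $\delta\to0$;
- one further point $\delta^2$, with weight between $\delta$ and $2\delta$.

This is possible because the weights arising from rational $\pi_i$ are dense in the simplex.

Fix $k\le N$, and let $P^\delta$ attain the $k$th minimum in (4.1). Comparison with $P=0$ shows that this minimum is at most $1$. Thus $P^\delta$ is bounded at $N+1$ points with distinct limits, and so its coefficients are bounded. At the additional point,
$$\big(P^\delta(\delta^2)-c_n(\delta^2)\big)^2\le c_n(\delta^2)/\delta\le\delta.$$
Every limit point $P$ of $P^\delta$ therefore has $P(0)=0$. Hence $P=c_n(1-r)$ with $r\in\mathcal R_k$. The lower limit of the $k$th term in (4.1) is then at least the $k$th term in (3.5). Summing over $k\le N$ gives $\mathcal E_n\ge\kappa_n$.

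Theorem 1.2 now yields $\kappa_n\le\mathcal E_n\le1/(4\sqrt n)$. Proposition 4.1 then gives $\mathcal E_n\le\kappa_n+O(n^{-1}\log n)$. The limit and the lower bound on $\kappa_*$ follow from Proposition 3.3. ∎

## 5. Discussion

In the static problem (1.1), freezing the gain costs very little. The constant factor lost by averaged 3DVAR is due to the averaging. With the same gain and the same number of applications, (1.2) reproduces the Kalman error covariance up to a factor $1+1/(4\sqrt n)$. The unavoidable loss is $(\kappa_*+o(1))/\sqrt n$, which is comparable to discarding about $\sqrt n$ of the $n$ observations.

The lower bound has two limits of scope. It is a worst case statement, proved in high dimension, so problems with few informative modes may allow a smaller loss. It also concerns filters that access the prior only through $\mathcal K$. A method that may build a new gain for the final time computes $m_n$ exactly.

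We have not determined whether a single filter can attain $\kappa_*$ at all large times simultaneously. Our results place the best constant for such filters between $\kappa_*$ and $1/4$. It would also be of interest to find the corresponding constant when the truth evolves in time.
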